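# Completeness and Proof Size of Boundary Filling in Cubical Type Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many lemmas in cubical type theory ask for a cube with a prescribed boundary. Doré, Cavallo and Mörtberg isolated a small language for such problems and showed that solvability in it is undecidable. We determine which problems the language solves and how large their solutions must be. A problem has a Kan solution exactly when it has a continuous solution in the space described by its context. In each fixed dimension, and uniformly in the context, the size of the smallest solution is polynomially equivalent to the size of the goal plus the least Lipschitz constant of an extension in a complex built from the problem.

It follows that univalence and higher inductive types solve no further boundary problems over a generic type. In fixed dimension, a solution of size $s$ can be rebalanced so that its depth exceeds that of the goal by $O(\log s)$, and connections and reversals can be removed from solutions of cartesian problems at polynomial cost. If the context is also fixed and has finite fundamental groups, every solvable problem has a solution of polynomial size. Finally, we show that Dedekind and De Morgan contortion solving are NEXP-complete when the dimension is part of the input.

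## 1. Introduction

Homotopy type theory [HoTT] reads types as spaces and proofs of equality as paths. In its cubical versions [CCHM], a proof of an iterated equality is a term in several interval variables, with prescribed values on the faces of a cube. Doré, Cavallo and Mörtberg [DCM] call the search for such a term a *boundary problem*. Their language for these problems has two operations: a *contortion* reparameterises a cube from the context, and *Kan filling* closes an open box. They prove that solvability is undecidable, and they look for solutions by iterative deepening on the nesting of fillers.

Such a search raises three questions. Can the small language miss a solution that exists in topology, or in the full type theory? How large and how deep must a solution be? How much is gained by allowing the connections $\vee,\wedge$ and the reversal $\sim$ in contortions? We answer these by comparing Kan cells with Lipschitz maps.

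For example, suppose the context consists of $N$ paths laid end to end, and we want a path between the two extreme points. Every solution mentions all $N$ paths, and a balanced bracketing has depth about $\log N$. On the geometric side, a path that covers this distance in unit time has speed at least $N$. So the size of the term tracks a Lipschitz constant, and its depth tracks the logarithm of that constant.

In higher dimensions we cannot simply rebracket, because neighbouring subterms share faces that must agree judgementally. The relationship nevertheless survives. Write $|\phi|$ and $\operatorname{dp}(\phi)$ for the size and depth of a goal $\phi$, and $S(\phi)$ and $D(\phi)$ for the least size and depth of a solution. Terms are measured as trees, without sharing. Let $L(\phi)$ be the least Lipschitz constant of an extension of $\phi$ in a complex built from the context and the subterms of $\phi$. Our main result, Theorem 5.5, is that

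$$L(\phi)\le c\,S(\phi)^c,\qquad D(\phi)\le \operatorname{dp}(\phi)+c\log(2+L(\phi)),\qquad S(\phi)\le|\phi|\,(2+L(\phi))^c .$$

The constant $c$ depends only on the dimension of the goal, and the context is arbitrary.

**Contributions:** In this paper we

- attach a metric complex to every boundary problem (§2),
- prove that Dedekind and De Morgan contortion solving are NEXP-complete for goals of unbounded dimension, already over one fixed context (§3),
- turn Kan solutions into extensions with polynomial Lipschitz constant (§4), and Lipschitz extensions into Kan solutions of logarithmic extra depth (§5), in each fixed dimension, and
- deduce that the language is complete for spaces, that in fixed dimension the four contortion theories are polynomially equivalent on cartesian problems, and that solutions have polynomial size in fixed dimension over a fixed context with finite fundamental groups (§6).

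The last of these uses Manin's theorem on Lipschitz nullhomotopies [Man]. The result of §3 corrects an upper bound stated in [DCM].

## 2. Measuring cubes in cubical type theories

We restate the language of [DCM, §2] in terms of presheaves. Logarithms are to base 2.

### 2.1. Contorted cells and Kan cells

A *dimension context* $\Psi$ is a finite list of variables. An *atom* is a variable or one of the endpoints $0,1$, and a *substitution* replaces variables by atoms. A *cubical set* is a presheaf on the category of dimension contexts and substitutions. We write $I^\Psi$ or $I^n$ for the representables.

Fix one of the four contortion theories: cartesian (atoms only), disjunctive ($\vee$), Dedekind ($\vee,\wedge$) or De Morgan ($\vee,\wedge,\sim$). Its dimension terms form a cubical set $J$.

A context $\Gamma$ is a list of declarations $a(\Psi):[\phi]$, where $\phi$ assigns contortions of earlier cells to some faces of $a$. The contorted cells $a(\psi)$, modulo these assignments, form a cubical set $C$. Each declaration attaches a copy of $J^\Psi$ along the specified faces. Attaching the cubes $[0,1]^\Psi$ in the same way, with $\vee,\wedge,\sim$ read as $\max$, $\min$ and $1-x$, gives a space $|\Gamma|$.

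**Definition 2.1.** A *shape* over $\Psi$ is a triple $\beta=(\Phi,e,r)$. Here $\Phi$ is either a union of faces $x=e'$ of $I^\Psi$ or all of $I^\Psi$, while $e$ is an endpoint and the *target* $r$ is an atom. The shape is *proper* if $\Phi\ne I^\Psi$ and $r\neq e$. Its *open box* is
$$B_\beta=(\Phi\times I)\cup(I^\Psi\times\{e\})\subseteq I^{\Psi,i}.$$
A *Kan algebra* is a cubical set $Y$ with a cell $\mathsf{fill}_\beta(u)\in Y(\Psi)$ for every $\beta$ and $u\colon B_\beta\to Y$. These cells must commute with substitution, and must equal $u[i\mapsto r]$ when $\beta$ is not proper.

We call $u[i=e]$ the *base*, and the restrictions of $u$ to the faces in $\Phi$ the *sides*. We also use the notation $\mathsf{fill}^{e\to r}\,i.[\text{sides}]\ \text{base}$. Taking a fresh variable as the target gives the *generic filler* $\tilde u\in Y(\Psi,i)$, which extends $u$.

The free Kan algebra $F(A)$ on a cubical set $A$ is generated inductively by the cells of $A$ and the formal expressions $\mathsf{fill}_\beta(u)$ with $\beta$ proper. Two such expressions are equal only if their shapes and boxes are. A substitution acts on $\beta$ and $u$, and reduces the expression if the shape ceases to be proper.

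The Kan cells of [DCM], modulo judgemental equality, form $K=F(C)$. As is usual in cubical type theory, we identify a list of clauses with the partial cube it defines. Only substitutions act on $K$; general contortions do not.

**Definition 2.2.** Regard $t\in F(A)$ as a tree whose leaves are cells of $A$, and in which a proper fill has its base and sides as subtrees. The *size* $|t|$ is the number of nodes. The *depth* $\operatorname{dp}(t)$ is the height, with leaves at height $0$.

Substitution increases neither quantity. The base and sides of an $n$-cell are $n$-cells, so $|t|\le(2n+2)^{\operatorname{dp}(t)}$.

**Definition 2.3.** A *goal* of dimension $n\geq1$ is a map $\phi\colon\Phi\to K$, where $\Phi\subsetneq I^n$ is a union of faces. A *solution* is an $n$-cell extending it. We write $\operatorname{dp}(\phi)$ for the largest depth of a face of $\phi$, and $|\phi|$ for one plus the sum of the sizes of its faces. We write $S(\phi)$ and $D(\phi)$ for the least size and depth of a solution, or $\infty$ if there is none.

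We use the words goal and solution for maps into other cubical sets too. Note that $\operatorname{dp}(\phi)\le D(\phi)$ and $|\phi|\le 1+2nS(\phi)$.

### 2.2. The complex of a boundary problem

The *triangulation* of a cubical set $A$ is the simplicial set with
$$T(A)_k=A(x_1,\dots,x_k).$$
With the convention $x_0=1$ and $x_{k+1}=0$, the face $d_j$ imposes $x_j=x_{j+1}$. The degeneracies insert an unused variable. Thus a cube stands for its restriction to the simplex $1\ge x_1\ge\dots\ge x_k\ge0$; this description is from [ACCRS]. The functor $T$ preserves limits and colimits, and $T(I^n)=(\Delta^1)^n$.

A *Δ-set* is a simplicial set without degeneracy maps. For a simplicial set $V$, let $\|V\|$ be the realisation of its underlying Δ-set. It has one regular simplex of side 1 for every simplex of $V$, degenerate or not, and is homotopy equivalent to the usual realisation [RS]. We put $\|A\|=\|T(A)\|$ and give its $n$-skeleton $\|A\|_n$ the path metric.

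A map on a cell complex is called *$\Lambda$-Lipschitz* if it is so on every cell. Precomposing with a fixed piecewise linear map changes $\Lambda$ by a bounded factor.

**Definition 2.4.** A cubical subset $A\subseteq K$ is *closed* if it contains $C$, and contains $\tilde u$ whenever it contains a proper fill $\mathsf{fill}_\beta(u)$. We write $\langle\phi\rangle$ for the least closed subset containing the faces of $\phi$.

Explicitly, $\langle\phi\rangle$ consists of $C$ and the substitution instances of generic fillers of subterms of $\phi$. It is finite in each dimension, and its cells have size at most $|\phi|$ and depth at most $\operatorname{dp}(\phi)$. If $\phi$ contains no fillers, then $\langle\phi\rangle=C$.

The nondegenerate simplices of $T(I^n)$ form the standard triangulation $I^n_\Delta$ of $[0,1]^n$, with a subcomplex $\Phi_\Delta$. A goal induces a map of Δ-sets $\phi_\Delta\colon\Phi_\Delta\to T\langle\phi\rangle$.

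**Definition 2.5.** $L(\phi)$ is the infimum of the Lipschitz constants of maps $[0,1]^n\to\|\langle\phi\rangle\|_n$ extending $\phi_\Delta$, or $\infty$ if there is none.

From §4 on, $c$ denotes a constant that depends only on $n$ and may change from one occurrence to the next.

## 3. Complexity of contortion solving

We first determine what the richer contortion theories cost. The problems *Dedekind* and *DeMorgan* of [DCM, §3.1] ask whether a contorted goal is solved by a single contorted cell. Dimension terms in the input are written as formulas.

**Theorem 3.1.** *Dedekind and DeMorgan are NEXP-complete. They are NEXP-hard already over one fixed context of three cells, for goals of unbounded dimension with two specified faces.*

*Proof.* A Dedekind term in $n$ variables is a monotone Boolean function of $n$ arguments, and a De Morgan term is one of $2n$ arguments. So we can guess a cell and the truth tables of a contortion in exponential time. To compare two contorted cells, apply boundary clauses until none applies. Each step passes to an earlier cell of the context, and the results can be compared by their truth tables. This proves membership.

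For hardness we use tilings. There is a finite set $\Sigma$ of tiles, with horizontal and vertical matching relations, for which the following problem is NEXP-complete [BGG, §6.1]: given $m$ in unary and a word over $\Sigma$, does the torus $(\mathbb Z/2^m)^2$ have a tiling whose first row begins with that word?

Write positions as bit strings $u,v$. For tiles $\sigma,\sigma'$, let $\mathrm{bad}_{\sigma\sigma'}(u,v)$ say that one of the following holds:

- $u=v$ and $\sigma\ne\sigma'$;
- $v$ is the right or upper neighbour of $u$, and the tiles do not match in that direction;
- the word prescribes a tile other than $\sigma$ at $u$.

This has a formula of polynomial size. A tiling exists exactly when there are functions $\tau,\tau'$ from positions to tiles such that $\mathrm{bad}_{\tau(u)\tau'(v)}(u,v)$ is always false.

Introduce independent variables $u_l,\bar u_l,v_l,\bar v_l$ for the bits and their negations. Pushing negations to the leaves turns $\mathrm{bad}_{\sigma\sigma'}$ into a Dedekind term $b_{\sigma\sigma'}$. Put
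$$U=\bigwedge_l(u_l\vee\bar u_l),\qquad V=\bigwedge_l(v_l\vee\bar v_l),\qquad O=\bigvee_l\big((u_l\wedge\bar u_l)\vee(v_l\wedge\bar v_l)\big).$$
Consider the following system in unknown Dedekind terms $y_\sigma,y'_\sigma$:
$$U\le\bigvee_\sigma y_\sigma,\qquad V\le\bigvee_\sigma y'_\sigma,\qquad y_\sigma\wedge y'_{\sigma'}\wedge b_{\sigma\sigma'}\le O\quad(\sigma,\sigma'\in\Sigma).\tag{$*$}$$

Given $\tau$ and $\tau'$, let $y_\sigma$ be the join of the monomials encoding the positions $u$ with $\tau(u)=\sigma$, and define $y'_\sigma$ likewise. The first two inequalities are clear. An assignment that makes $y_\sigma\wedge y'_{\sigma'}$ true and $O$ false encodes a pair $(u,v)$ with $\tau(u)=\sigma$ and $\tau'(v)=\sigma'$. It therefore makes $b_{\sigma\sigma'}$ false, which gives the third.

Conversely, suppose $(*)$ holds. Evaluate at the code of $u$, with all $v_l$ and $\bar v_l$ set to $0$. Then $U$ is true, so some $y_{\tau(u)}$ is true. Define $\tau'$ in the same way. By monotonicity, $y_{\tau(u)}$ and $y'_{\tau'(v)}$ are both true at the code of $(u,v)$. Since $O$ is false there, so is $b_{\tau(u)\tau'(v)}$.

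It remains to express $(*)$ as a boundary problem. Let $g$ list the terms $U,V,O,b_{\sigma\sigma'}$, and let $z$ be a list of variables standing for them. Rewrite $z_l\le s$ as $z_l\wedge s=z_l$, rewrite $s\le z_l$ as $z_l\vee s=z_l$, and add the equations $z_l=z_l$. The system becomes $M(y,z)=N(z)$, for lists $M,N$ of lattice terms that depend only on $\Sigma$. Take the context
$$a:[\,],\qquad p(\Psi'):[\,],\qquad q(y,z,j):[\,j=0\mapsto a\mid j=1\mapsto p(M(y,z))\,],$$
where $\Psi'$ has one variable per equation, and take the goal
$$[\,i=0\mapsto a\mid i=1\mapsto p(N(g))\,].$$

A solution $y$ of $(*)$ gives the solution $q(y,g,i)$. Conversely, only a contortion of $q$ can have both required faces. Its face $i=1$ gives terms $y,z$ with $M(y,z)=N(g)$, so $z=g$ and $y$ solves $(*)$. If these are De Morgan terms, apply the lattice homomorphism that fixes each variable $x$ and sends ${\sim}x$ to $0$. It fixes $g$ and produces a Dedekind solution. ∎

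**Remark 3.2.** In [DCM, §3.1] these problems are shown to be NP-hard, *Dedekind* is shown to be coNP-hard, and both are stated to lie in NP. Since NP ≠ NEXP, membership in NP fails for goals of unbounded dimension. It does hold in bounded dimension, where truth tables have bounded size.

## 4. Finding Lipschitz extensions

The obvious geometric reading of a fill retracts a cube onto an open box. This multiplies the Lipschitz constant by a fixed factor at every level, which is exponentially wasteful for an unbalanced term. We will instead give each subterm room in proportion to its size.

Throughout this section, $A\subseteq A'$ are closed subsets of $K$.

### 4.1. Pairing lids with interiors

Let $t=\mathsf{fill}_\beta(u)$ be a proper fill over $(x_1,\dots,x_k)$, regarded as a simplex of $T(K)$. Call $t$ a *lid* if its box $(\Phi,u)$ depends on every variable. Call it an *interior* if its target is a variable and the box depends on exactly the other variables. Every other proper fill is a degenerate simplex.

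For a lid $t$, let $t^+$ be its generic filler, with the fresh variable inserted in the list $1,x_1,\dots,x_k,0$ next to the target, on the side facing $e$. A closed subset contains $t$ if and only if it contains $t^+$. A lid is *new* if it is not in $A$.

**Lemma 4.1.** *The map $t\mapsto t^+$ is a bijection from lids of dimension $k$ to interiors of dimension $k+1$, and $t$ is a face of $t^+$. Call the other $k+1$ faces the* children *of $t$. Define a weight by*
$$w(t)=1+\sum_{t'\text{ a child of }t}w(t')\quad\text{for new lids},\qquad w(t)=1\quad\text{otherwise}.$$
*This recursion is well founded, and $w(t)\le k!\,(k+1)^2\,|t|$ for every $k$-simplex $t$.*

*Proof.* We take $e=0$, the other case being symmetric. A lid has target $x_j$ with $0\le j\le k$, and $t^+$ has variables $x_1,\dots,x_j,i,x_{j+1},\dots,x_k$. Imposing $i=x_j$ recovers $t$. The same operation sends every interior to a lid, and is inverse to $t\mapsto t^+$. The children are of three kinds.

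(a) The face $i=x_{j+1}$. For $j<k$ this is the lid with the same box and target $x_{j+1}$. For $j=k$ it is the base.

(b) A face $x_m=x_{m+1}$, with $m\ne j$, on which the shape stays proper. Its box does not depend on its target $i$, so it is not a lid.

(c) Such a face on which the shape ceases to be proper. The equation must be $x_1=1$ or $x_k=0$. The face is the corresponding side of the box, with its variables in the order inherited from $t^+$.

A child that is a lid therefore has smaller depth, or has the same depth and a target nearer to $e$. So the recursion is well founded.

One side can contribute several children of kind (c) as the target moves, so we sum over orderings. Let $\Omega(t)$ be the sum of the weights of $t$ under all $k!$ orderings of its variables. If $t$ is not a new lid, then $\Omega(t)=k!$.

Otherwise, unfold the recursion along (a). This takes at most $k+1$ steps and ends at the base. Each step contributes at most $k+1$, apart from its children of kind (c). A side with a given ordering of its variables arises from at most one ordering for $t$ and one step: the constrained variable must come first if it is set to $1$ and last if it is set to $0$, and the position of $i$ determines the step. Hence
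$$\Omega(t)\le k!\,(k+1)^2+\Omega(\text{base})+\sum\Omega(\text{side}),$$
and the bound follows by induction on $t$. ∎

**Corollary 4.2.** *The inclusion $\|A\|\subseteq\|A'\|$ is a homotopy equivalence.*

*Proof.* Add the pairs $(t,t^+)$ to $T(A)$ in order of dimension and then of weight. Each addition is a pushout of a horn inclusion. ∎

### 4.2. Extending along heavy paths

Let $E$ be either a point or $[0,1]$, with $\partial E=\emptyset$ or $\{0,1\}$ respectively. The first case will give retractions, and the second homotopies.

**Proposition 4.3.** *Suppose every cell of $A'$ has size at most $s$. Then every $\Lambda$-Lipschitz map from the $n$-skeleton of*
$$(\|A\|\times E)\cup(\|A'\|\times\partial E)$$
*to a metric space extends to a $c\Lambda s^c$-Lipschitz map on the $n$-skeleton of $\|A'\|\times E$.*

*Proof.* Let $V_k\subseteq T(A')$ be the simplicial subset generated by $T(A)$ and the interiors of dimension at most $k$. It contains every $k$-simplex except the new lids. We extend from $\|V_k\|\times E$ to $\|V_{k+1}\|\times E$ for $k=0,\dots,n-\dim E$, ignoring cells of dimension above $n$. It suffices to lose a factor $cs^c$ at each stage. So let $\Lambda$ now denote the constant at the start of stage $k$.

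*Lids.* Put $P=\Delta^k\times E$. By induction on weight, we define the map on the cell $t\times E$ of each new $k$-dimensional lid $t$, with constant at most $\Lambda w(t)^b$. The exponent $b\geq1$ is chosen below.

Let $t'$ be a child of $t$ of greatest weight. Let $v(t)$ be the greatest weight of the remaining children, or $1$ if there are none. Then
$$v(t)\le w(t)-w(t'),\qquad v(t)\le w(t)/2.\tag{1}$$

Define $G\colon P\times[0,1]\to\Delta^{k+1}\times E$ as follows. At time $1$ it is the inclusion of the facet $t\times E$ of $t^+\times E$. At time $0$ it is this inclusion followed by the reflection of $\Delta^{k+1}$ that exchanges the facets $t$ and $t'$. In between we interpolate linearly.

The reflection changes only two barycentric coordinates. So $G$ sends $\partial P\times[0,1]$ into the union of the facets of the remaining children, the common face of $t\times E$ and $t'\times E$, and $\Delta^{k+1}\times\partial E$. Our map is already defined there. Composing gives a $c\Lambda v(t)^b$-Lipschitz map on $\partial P\times[0,1]$, which we call the *collar* of $t$. Its outer end is the boundary of $t\times E$. Its inner end is the boundary of $t'\times E$, up to an isometry of $P$.

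Now follow the heaviest children $t=t_0,t_1,\dots,t_p$, stopping at the first $t_p$ that is not a new lid. Put
$$a_l=\frac12\Big(1+\frac{w(t_l)}{w(t)}\Big),\qquad\text{so that}\quad 1=a_0>a_1>\dots>a_p>\tfrac12 .$$
Place the origin at the centre of $P$. On $a_pP$, use a rescaled copy of the map on $t_p\times E$. On the shell between $a_{l+1}\partial P$ and $a_l\partial P$, use the collar of $t_l$. Precompose each piece with the product of the preceding isometries, so that the pieces agree where they meet. (If $P$ is a point, there are no shells.)

The central piece has constant at most $2\Lambda\le\Lambda w(t)^b$. By (1), the $l$-th shell has thickness at least $v(t_l)/2w(t)$. The constant on it is therefore at most
$$c_0\,\Lambda\, w(t)\,v(t_l)^{b-1}\le c_0\,2^{1-b}\,\Lambda\,w(t)^b,$$
where $c_0$ depends only on $n$. Choose $b$ with $2^{b-1}\ge c_0$. Since $P$ is convex, the bounds on the pieces give the same bound on $P$, which completes the induction.

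*Interiors.* Let $H$ be the union of the facets of $\Delta^{k+1}\times E$ other than $t\times E$. The map is already defined on $H$, with constant at most $\Lambda w(t)^b$.

By construction, the map on $t\times E$ factors through a map $g\colon P\to H$ which is the inclusion on $\partial P$. This $g$ sends the outermost shell by $G$. It sends the rest onto $t'\times E$ by an isometry and a piecewise linear change of radius. It is $cw(t)$-Lipschitz.

Since $H$ is piecewise linearly homeomorphic to a convex polytope, the map $\mathrm{id}_H\cup g$ extends by coning to a $cw(t)$-Lipschitz map $\Delta^{k+1}\times E\to H$. Composing defines our map on $t^+\times E$, with constant at most $c\Lambda w(t)^{b+1}$. By Lemma 4.1, $w(t)\le cs$.

*Degeneracies.* We add the degeneracies of all the new lids, and then those of all their interiors. For a nondegenerate $q$-simplex, this is a pushout of the inclusion $W\subseteq\|\Delta^q\|$, where $W$ is $\|\partial\Delta^q\|$ together with the top simplex. Both spaces are contractible. So there is a cellular retraction
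$$\|\Delta^q\|\times E\to(W\times E)\cup(\|\Delta^q\|\times\partial E),$$
which we may take piecewise linear on the $n$-skeleton. Each of the two rounds therefore loses only a constant factor. ∎

**Corollary 4.4.** *Every goal of dimension $n$ satisfies $L(\phi)\le c\,S(\phi)^c$.*

*Proof.* Let $t$ be a solution and $A'$ the least closed subset containing it. Then $A'\supseteq\langle\phi\rangle$, and the cells of $A'$ have size at most $|t|$. Proposition 4.3 extends the identity of $\|\langle\phi\rangle\|_n$ to a $c|t|^c$-Lipschitz retraction defined on $\|A'\|_n$. Compose it with the map $I^n_\Delta\to\|A'\|_n$ given by $t$. ∎

## 5. Finding shallow Kan fillers

For the converse, we approximate a Lipschitz map on a fine subdivision and undo the subdivision one level at a time. This argument is simplicial, so we first show how to carry out simplicial constructions with Kan cells.

### 5.1. Solving generic problems

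A *homotopy* between maps $f,g\colon A\to Y$ of cubical sets is a map $A\times I\to Y$ with ends $f$ and $g$. If $Y$ is a Kan algebra and $\phi$ is a goal in $A$, then filling along the homotopy shows that $f\phi$ is solvable if and only if $g\phi$ is.

**Lemma 5.1.** *Let $Y$ be a Kan algebra, and let $f,g\colon F(A)\to Y$ be maps of cubical sets. Every homotopy between their restrictions to $A$ extends to $F(A)$.*

*Proof.* Write $z$ for the variable of the homotopy $h$. For $t=\mathsf{fill}_\beta(u)$ with $\beta=(\Phi,e,r)$, set recursively
$$h(t)=\mathsf{fill}^{e\to r}\,i.[\,\Phi\mapsto h(u)\mid z=0\mapsto f(\tilde u)\mid z=1\mapsto g(\tilde u)\,]\ h(u[i=e]).$$
Its ends are $f(t)$ and $g(t)$. It commutes with substitution, and it reduces to $h(u)[i\mapsto r]$ when $\beta$ ceases to be proper. ∎

Call a cubical set *collapsible* if it is obtained from $I^0$ by finitely many pushouts of inclusions $B_\beta\subseteq I^{\Psi,i}$. Taking boxes without sides shows that every $I^k$ is collapsible.

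**Lemma 5.2.** *If $A$ is collapsible, then every goal in $F(A)$ has a solution.*

*Proof.* For $A=I^0$, Lemma 5.1 makes the identity of $F(A)$ homotopic to a constant map.

Now let $A'$ be obtained from $A$ by attaching a cube $y$ along a box $u$. Let $\rho\colon F(A')\to F(A)\subseteq F(A')$ be the algebra map that fixes $A$ and sends $y$ to $\tilde u$. Take the generic filler of the box $u$ with the two additional sides $z=0\mapsto y$ and $z=1\mapsto\tilde u$. It is a homotopy from $y$ to $\tilde u$ which is constant on the box. By Lemma 5.1, $\rho$ is homotopic to the identity. Every $\rho\phi$ is solvable by induction, and hence so is every $\phi$. ∎

### 5.2. Representing simplices by cubes

For a cubical set $Y$, let $Q(Y)_k$ consist of the cells $y(i_1,\dots,i_k)$ such that each $y[i_j=0]$ is independent of $i_{j+1},\dots,i_k$. This is a Δ-set, with faces
$$d_jy=y[i_{j+1}=1]\quad(j<k),\qquad d_ky=y[i_k=0];$$
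compare [KLW]. The remaining cubical faces $y[i_j=0]$, for $j<k$, are weakenings of the simplicial faces on the vertices $0,\dots,j-1$. Those faces lie in every horn of $\Delta^k$.

Extending a map $\partial\Delta^k\to Q(Y)$ therefore amounts to solving a goal with all faces specified. Filling a horn amounts to extending an open box, which in a Kan algebra takes one generic filler. In other words, the left adjoint of $Q$ sends each horn inclusion to a pushout of an open box inclusion.

For a Δ-set $Z$, put $R_0Z=Z$. Obtain $R_{m+1}Z$ from $R_mZ$ by adjoining a filler and its missing face for every horn. The union $RZ$ is a Kan Δ-set whose realisation deformation retracts onto that of $Z$.

**Lemma 5.3.** *Let $\phi\colon\Phi\to A$ be an $n$-dimensional goal in a cubical set, and let $Z$ be the $n$-skeleton of the Δ-set $T(A)$. If $\phi_\Delta$ extends to a map of Δ-sets $I^n_\Delta\to R_mZ$, then $\phi$ has a solution in $F(A)$ of depth at most $m+c$.*

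*Proof.* We choose three families of cells, independently of $A$. Each is chosen by induction on $k$, using Lemma 5.2. In each case the prescribed faces are compatible because of the conditions imposed one dimension lower.

First choose $\eta_k\in Q(F(I^k))_k$ whose $j$-th face is the image of $\eta_{k-1}$ under the inclusion $I^{k-1}\to I^k$ of $x_j=x_{j+1}$. Sending a cell $I^k\to A$ to the image of $\eta_k$ defines a map of Δ-sets $\eta\colon T(A)\to Q(FA)$, natural in $A$. On $Z$ it takes values of depth at most $c$. Filling horns extends it to $R_mZ$, with values of depth at most $m+c$.

Next let $U^k$ be the cubical set representing $Y\mapsto\operatorname{Hom}(I^k_\Delta,QY)$. The complex $I^k_\Delta$ is a cone, so it is built from a vertex by filling horns. Hence $U^k$ is collapsible. Choose $k$-cells $\gamma_k\in F(U^k)$ whose faces are the images of $\gamma_{k-1}$ under the maps $U^{k-1}\to U^k$ induced by the faces of the cube.

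Finally, $\eta$ restricts to a map $I^k_\Delta\to Q(F(I^k))$, and so gives an algebra map $F(U^k)\to F(I^k)$. These maps commute with face inclusions. Choose cells $h_k\in F(I^k)$ in $k$ variables and one further variable $z$. At $z=0$ we prescribe the generic $k$-cube, and at $z=1$ the image of $\gamma_k$. The other faces are the images of $h_{k-1}$.

The given extension now yields $I^n_\Delta\to Q(FA)$, and hence an algebra map $g\colon F(U^n)\to F(A)$. Each face $x=e$ of $\phi$ yields an algebra map $\phi_{x,e}\colon F(I^{n-1})\to F(A)$. By naturality of $\eta$, the cell $\phi_{x,e}(h_{n-1})$ joins that face of $\phi$ to the corresponding face of $g(\gamma_n)$. So
$$\mathsf{fill}^{1\to0}\,z.[\,x=e\mapsto\phi_{x,e}(h_{n-1})\ \text{ for the faces in }\Phi\,]\ g(\gamma_n)$$
solves $\phi$, and its depth is at most $m+c$. ∎

### 5.3. Undoing a subdivision

We use the approximation theorem of Rourke and Sanderson [RS, Theorem 5.3]. It says that if $B_0\subseteq B$ are Δ-sets and $X$ is a Kan Δ-set, then a continuous map $|B|\to|X|$ that is a Δ-map on $B_0$ is homotopic, relative to $|B_0|$, to a Δ-map.

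Suppose that $B$ is finite and $|B|$ retracts onto $|B_0|$. Taking $X=RB_0$ gives a map $B\to R_lB_0$ fixing $B_0$, for some $l$. Consequently,
$$\text{every map }B_0\to R_mZ\text{ extends to a map }B\to R_{m+l}Z,\tag{2}$$
where $l$ depends only on the pair $(B,B_0)$.

**Lemma 5.4.** *Let $Z$ be a Δ-set of dimension at most $n$, and let $x\colon\Phi_\Delta\to Z$ be a Δ-map. If $x$ extends to a $\Lambda$-Lipschitz map $f\colon[0,1]^n\to|Z|$, then it extends to a Δ-map $I^n_\Delta\to R_mZ$ with $m\le c\log(2+\Lambda)$.*

*Proof.* Write $B=I^n_\Delta$ and $B_0=\Phi_\Delta$.

*Affine simplices.* Let $\operatorname{Aff}(\Delta^k)$ be the Δ-set of tuples of points of the geometric $k$-simplex. Let $\operatorname{Aff}(Z)$ be the colimit of these over the simplices of $Z$. It contains $Z$. We construct a map $\theta\colon\operatorname{Aff}(Z)\to RZ$ that fixes $Z$ and sends the $(n+1)$-skeleton into $R_cZ$.

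Let $\operatorname{Tup}(\Delta^k)$ be the Δ-set of tuples of vertices. Replacing each point by the last vertex of the smallest face containing it gives a map $\operatorname{Aff}(\Delta^k)\to\operatorname{Tup}(\Delta^k)$. Since $R\Delta^k$ is Kan and contractible, we can choose maps $\operatorname{Tup}(\Delta^k)\to R\Delta^k$, by induction on $k$, that fix $\Delta^k$ and commute with face inclusions. The composites glue to $\theta$. The bound holds because $\operatorname{Tup}(\Delta^k)$ is finite in each dimension.

*Approximation.* The second barycentric subdivision $Z''$ of $Z$ is a simplicial complex, and its barycentric coordinates are $c$-Lipschitz on $|Z|$. Choose $p$ with $2\le p\le c\log(2+\Lambda)$ such that these coordinates, composed with $f$, vary by less than $1/(n+1)$ on each simplex of $\operatorname{sd}^pB$.

For a vertex $v$ of $\operatorname{sd}^pB$, put $f'(v)=f(v)$ if $v\in|B_0|$. Otherwise let $f'(v)$ be a vertex of $Z''$ whose coordinate at $f(v)$ is at least $1/(n+1)$. That coordinate is then positive on the image of every simplex containing $v$.

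For each simplex $\tau$ of $\operatorname{sd}^pB$, the points $f'(v)$ with $v\in\tau$ lie in one closed simplex of $Z''$. To see this, note that the vertices of $\tau$ in $|B_0|$ span a face $\tau_0$, which lies in a simplex of $\operatorname{sd}^2B_0$. Take the barycentre of $\tau_0$, or any point of $\tau$ if $\tau_0$ is empty. The smallest simplex of $Z''$ containing its image under $f$ contains both $f(\tau_0)$ and the other $f'(v)$.

So $f'$ defines a Δ-map $\operatorname{sd}^pB\to\operatorname{Aff}(Z)$. On $\operatorname{sd}^pB_0$ it is the map induced by $x$.

*The telescope.* Triangulate $\Delta^k\times[0,1]$ with $\Delta^k$ at the bottom and $\operatorname{sd}\Delta^k$ at the top, by inductively coning the bottom and sides from the barycentre of the top. Stacking these cylinders over $B,\operatorname{sd}B,\dots,\operatorname{sd}^{p-1}B$ triangulates $|B|\times[0,p]$.

Projection to $|B_0|$, followed by $x$, maps the part over $B_0$ to $\operatorname{Aff}(Z)$. This agrees with $f'$ at the top. Composing with $\theta$ gives a map to $R_cZ$ from the union of the top and the part over $B_0$. It equals $x$ on the bottom copy of $B_0$.

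Each cylinder retracts onto its top and sides. We can therefore extend downwards by (2), one level and one dimension at a time, treating all cylinders of the same level and dimension simultaneously. After $p(n+1)$ rounds we have a map to $R_mZ$ with $m\le cp$. Its restriction to the bottom is the required extension. ∎

**Theorem 5.5.** *For every $n\ge1$ there is a constant $c$ such that, in each of the four contortion theories and over every context, every goal $\phi$ of dimension $n$ satisfies*

1. $L(\phi)\le c\,S(\phi)^c$,
2. $D(\phi)\le\operatorname{dp}(\phi)+c\log(2+L(\phi))$,
3. $S(\phi)\le|\phi|\,(2+L(\phi))^c$.

*In particular, $\phi$ is solvable if and only if $L(\phi)$ is finite.*

*Proof.* The first inequality is Corollary 4.4. For the others, suppose $L(\phi)$ is finite and put $A=\langle\phi\rangle$. Lemmas 5.3 and 5.4 give a solution in $F(A)$ of depth $h\le c\log(2+L(\phi))$. It has at most $(2n+2)^h$ nodes. The algebra map $F(A)\to K$ sends it to a solution of $\phi$, replacing each leaf by a cell of depth at most $\operatorname{dp}(\phi)$ and size at most $|\phi|$. ∎

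Together with the elementary bounds of §2.1, this gives the following.

**Corollary 5.6.** *In each fixed dimension, uniformly in the context:*

- *$S(\phi)$ and $|\phi|+L(\phi)$ are polynomially bounded in one another;*
- *$1+D(\phi)$ is within a constant factor of $\operatorname{dp}(\phi)+\log(2+L(\phi))$;*
- *a goal with a solution of size $s$ has a solution of depth at most $\operatorname{dp}(\phi)+c\log(2s)$.*

## 6. Consequences for boundary solvers

### 6.1. Completeness

For a space $X$, let $\operatorname{Sing}X$ be the cubical set of continuous maps $[0,1]^\Psi\to X$. It carries a composition structure in the sense of Cohen et al. [CCHM, Appendix C], and hence a Kan algebra structure.

Fix any Kan algebra structure on $\operatorname{Sing}|\Gamma|$. The evident map $C\to\operatorname{Sing}|\Gamma|$ then extends to an algebra map $t\mapsto[\![t]\!]$ on $K$.

**Theorem 6.1.** *Over every context and in each contortion theory, a goal $\phi$ has a Kan solution if and only if $[\![\phi]\!]$ extends to a continuous map $[0,1]^n\to|\Gamma|$.*

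*Proof.* A solution $t$ gives the extension $[\![t]\!]$. For the converse, restrict each $[\![t]\!]$ to the simplex $1\ge x_1\ge\dots\ge x_k\ge0$. This defines a map $\alpha\colon\|K\|\to|\Gamma|$ with $\alpha\circ\phi_\Delta=[\![\phi]\!]$.

We claim that $\alpha$ is a homotopy equivalence on $\|C\|$. The simplicial set $T(J)$ is contractible: it is $\Delta^1$ in the cartesian theory, and in the others it is contracted by $\vee\colon J\times I\to J$. So $\|J^\Psi\|\to[0,1]^\Psi$ is a homotopy equivalence on the whole cube and on every intersection of faces. It is therefore one on every union of faces. Both $\|C\|$ and $|\Gamma|$ are built by attaching these cubes along such unions, so the claim follows from the gluing lemma for homotopy pushouts.

By Corollary 4.2, $\alpha$ is also a homotopy equivalence on $\|\langle\phi\rangle\|$. An extension of $[\![\phi]\!]$ thus gives an extension of $\phi_\Delta$. Cellular and piecewise linear approximation turn it into a Lipschitz map to the $n$-skeleton. So $L(\phi)$ is finite, and Theorem 5.5 applies. ∎

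A boundary problem can also be posed in a full cubical type theory. One assumes a type in the universe together with cells as declared in $\Gamma$, and asks for a term with boundary $\phi$.

**Corollary 6.2.** *Suppose a boundary problem over a generic type is solvable in the type theory of [CCHM], with univalence and the higher inductive types of [CHM]. Then it has a Kan solution in the contortion theory in which it was posed.*

*Proof.* In the cubical set model of that theory, interpret the generic type by $\operatorname{Sing}|\Gamma|$ and the declared cells by their characteristic maps. The solving term denotes a continuous extension of $[\![\phi]\!]$. ∎

### 6.2. Eliminating connections and reversals

Searching among Dedekind or De Morgan contortions is expensive by Theorem 3.1. In fixed dimension, the saving in proof size is at most polynomial.

**Theorem 6.3.** *Let $\Gamma$ and $\phi$ be cartesian, with $\phi$ of dimension $n$. If $\phi$ has a De Morgan solution of size $s$, then it has a cartesian solution of size at most $(2s)^c$ and depth at most $\operatorname{dp}(\phi)+c\log(2s)$. The constant $c$ depends only on $n$.*

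*Proof.* Let $\Theta\Psi$ be the dimension context with one variable for each nonconstant De Morgan term over $\Psi$. Substitutions act on terms, so $\Theta$ is a functor, and $I(\Theta\Psi)$ is the set of De Morgan terms over $\Psi$. Since variables are terms, there is a natural map $\iota\colon A\to A\Theta$ for every cubical set $A$. It is injective, because the projection $\Theta\Psi\to\Psi$ has a section.

Precomposition with $\Theta$ preserves limits and colimits. It therefore sends the cartesian contorted cells $C$ to the De Morgan contorted cells. Put $A=\langle\phi\rangle$, formed in the cartesian theory. The corresponding closed set in the De Morgan theory is the pushout $A\cup_CC\Theta$, which maps to $A\Theta$.

A $k$-simplex of $T(A\Theta)$ is a cell of $A$ over $\Theta(x_1,\dots,x_k)$. By induction on $k$, choose piecewise linear maps
$$\Delta^k\to\|I^{\Theta(x_1,\dots,x_k)}\|_k$$
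compatible with faces. This is possible because the $k$-skeleton of a contractible complex is $(k-1)$-connected. These maps define a $c$-Lipschitz map $\xi\colon\|A\Theta\|_n\to\|A\|_n$, natural in $A$.

In the same way, choose maps $\Delta^k\times[0,1]\to\|I^k\|_{k+1}$ joining $\xi\iota$ to the inclusion on the generic $k$-simplex. They give a $c$-Lipschitz homotopy on $\|A\|_{n-1}$ from $\xi\iota$ to the inclusion into $\|A\|_n$.

Compose an extension of $\phi_\Delta$ in the De Morgan complex with $\xi$, and correct its boundary by this homotopy. We obtain
$$L_{\text{cartesian}}(\phi)\le c\,(1+L_{\text{De Morgan}}(\phi)).$$
The right side is at most $cs^c$ by Theorem 5.5(1). The solution constructed in Theorem 5.5(2) and (3) now has the stated bounds, since $|\phi|\le1+2ns$. ∎

Disjunctive and Dedekind solutions are De Morgan solutions, so the theorem covers them too.

### 6.3. Contexts with finite fundamental groups

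Manin [Man] proved the following, as a case of a conjecture of Gromov [Gro]. If $P$ and $X$ are finite simplicial complexes and $X$ is simply connected, then every nullhomotopic $\Lambda$-Lipschitz map $P\to X$ has an $M(\Lambda+1)^2$-Lipschitz nullhomotopy, where $M$ depends only on $P$ and $X$.

**Theorem 6.4.** *Suppose every component of $|\Gamma|$ has finite fundamental group. For each $n$ there is a constant $M=M(\Gamma,n)$ such that every solvable goal of dimension $n$ over $\Gamma$ satisfies*
$$S(\phi)\le M\,|\phi|^c,\qquad D(\phi)\le\operatorname{dp}(\phi)+c\log|\phi|+M.$$
*The constant $c$ depends only on $n$.*

*Proof.* Put $X=\|C\|_n$, a finite complex. Proposition 4.3 with $E$ a point gives a retraction $\rho\colon\|\langle\phi\rangle\|_n\to X$. With $E=[0,1]$ it gives a homotopy on $\|\langle\phi\rangle\|_{n-1}$ from the inclusion to $\rho$. Both are $c|\phi|^c$-Lipschitz.

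We may assume that $\Phi$ is nonempty. Since $\phi$ is solvable, $\rho\phi_\Delta$ extends over the cube, and so is nullhomotopic. We claim that it has an $M|\phi|^c$-Lipschitz nullhomotopy.

If $\Phi$ is one face or two opposite faces, contract each face linearly and join the resulting points by a path of bounded length. Otherwise $\Phi_\Delta$ is connected and $n\ge2$. The component of $X$ containing the image then has finite fundamental group, so its universal cover is a finite complex. Lift $\rho\phi_\Delta$ to a nullhomotopic map into that cover, apply Manin's theorem, and project back. This proves the claim.

Concatenating gives an $M|\phi|^c$-Lipschitz nullhomotopy of $\phi_\Delta$. The prism $[0,1]^n\times[0,1]$ retracts piecewise linearly onto the union of $\Phi_\Delta\times[0,1]$ and its top. This turns the nullhomotopy into an extension, so $L(\phi)\le M|\phi|^c$ after enlarging $M$. Now apply Theorem 5.5. ∎

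**Example 6.5.** The Eckmann–Hilton, square-to-cube and associativity examples of [DCM] are posed over contexts with the homotopy types of $S^2\vee S^2$, $S^2$ and a point. Over each of them, in any fixed dimension, every topologically solvable goal has a solution of polynomial size. An exhaustive search that reaches the depth in Theorem 6.4 without success has shown that no solution exists, even in the type theory of Corollary 6.2.

**Remark 6.6.** Some hypothesis on the context is needed. Equality of Kan cells is decidable, so a computable bound on $S(\phi)$ decides solvability. By [DCM, §3.2], there are contexts with no such bound in dimension 2.

## 7. Future and related work

Our constants are not explicit, and we have not tried to optimise the exponents. It would be useful to know how they grow with the dimension, and in particular whether connections give a superpolynomial saving when the dimension varies. The results also leave open how quickly short solutions can be found, and they do not cover transport in type families.

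The language and both decision problems are due to Doré, Cavallo and Mörtberg [DCM]. Their reduction from the word problem amounts to Theorem 6.1 for a family of two-dimensional goals over group presentations. Cavallo and Sattler [CS] prove that reversals are conservative over opaque cubical type theories with self-dual intervals. Their theorem concerns entire type theories. Theorem 6.3 concerns only boundary problems, but it also removes connections and bounds the size of the result.

The simplicial counterpart of completeness is classical [RS], and [NC] derives natural fillers for Kan complexes with chosen horn fillers, in the spirit of Lemma 5.2. The cubical statement does not follow from a comparison of model categories, since the usual cartesian and De Morgan models do not present spaces; see [ACCRS, CS]. On the globular side, the preprint [OAI] announces a proof of Grothendieck's homotopy hypothesis.

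Several of our tools are adaptations. The pairing in §4.1 is of the kind Moss [Mos] uses to present anodyne extensions. The choices in §5.2 and §6.2 follow the method of acyclic models [EM]. The approximation step of Lemma 5.4 is the quantitative simplicial approximation of [CDMW]. The last part of Corollary 5.6 is a higher-dimensional analogue of the balancing theorems of Spira and Brent [Spi, Bre], and its proof uses the heavy paths of Sleator and Tarjan [ST].

In computational topology, Čadek et al. [ČKMVW] compute homotopy groups of simply connected complexes in polynomial time in fixed dimension. Filakovský et al. [FFWZ] compute simplicial representatives of their elements, and show that these can require exponential size as the complex varies. Neither work concerns proof terms. Theorem 5.5 allows upper and lower bounds on Lipschitz extensions to be read as bounds on such terms.

## References

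- [ACCRS] S. Awodey, E. Cavallo, T. Coquand, E. Riehl, C. Sattler. The equivariant model structure on cartesian cubical sets. arXiv:2406.18497.
- [BGG] E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
- [Bre] R. P. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM* 21, 1974.
- [CCHM] C. Cohen, T. Coquand, S. Huber, A. Mörtberg. Cubical type theory: a constructive interpretation of the univalence axiom. *TYPES 2015*, LIPIcs 69, 2018.
- [CDMW] G. R. Chambers, D. Dotterrer, F. Manin, S. Weinberger. Quantitative null-cobordism. *J. Amer. Math. Soc.* 31, 2018.
- [CHM] T. Coquand, S. Huber, A. Mörtberg. On higher inductive types in cubical type theory. *LICS*, 2018.
- [ČKMVW] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, U. Wagner. Polynomial-time computation of homotopy groups and Postnikov systems in fixed dimension. *SIAM J. Comput.* 43, 2014.
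- [CS] E. Cavallo, C. Sattler. Eliminating reversals from cubical type theories. arXiv:2605.15080.
- [DCM] M. Doré, E. Cavallo, A. Mörtberg. Automating boundary filling in cubical type theories. *Log. Methods Comput. Sci.* 22(2), 2026. arXiv:2402.12169.
- [EM] S. Eilenberg, S. Mac Lane. Acyclic models. *Amer. J. Math.* 75, 1953.
- [FFWZ] M. Filakovský, P. Franek, U. Wagner, S. Zhechev. Computing simplicial representatives of homotopy group elements. arXiv:1706.00380.
- [Gro] M. Gromov. Quantitative homotopy theory. In *Prospects in Mathematics*, Amer. Math. Soc., 1999.
- [HoTT] The Univalent Foundations Program. *Homotopy Type Theory*. Institute for Advanced Study, 2013.
- [KLW] K. Kapulkin, Z. Lindsey, L. Z. Wong. A co-reflection of cubical sets into simplicial sets with applications to model structures. *New York J. Math.* 25, 2019.
- [Man] F. Manin. Plato's cave and differential forms. *Geom. Topol.* 23, 2019.
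- [Mos] S. Moss. Another approach to the Kan–Quillen model structure. *J. Homotopy Relat. Struct.* 15, 2020.
- [NC] Natural coherence for Kan complexes with chosen horn fillers. arXiv:2612.37142.
- [OAI] OpenAI. The Grothendieck homotopy hypothesis via elementary expansions. Preprint, github.com/openai/math, 2026.
- [RS] C. P. Rourke, B. J. Sanderson. Δ-sets I: homotopy theory. *Quart. J. Math.* 22, 1971.
- [Spi] P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. *Fourth Hawaii Symposium on System Sciences*, 1971.
- [ST] D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.* 26, 1983.
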